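# A Sharp Exponent Threshold for Robust Chattering Attenuation by Delayed Higher Order Sliding Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed higher order sliding mode controller for a chain of $n$ integrators depends on an exponent $\chi>1$, and it is known to provide input-to-state stability for $\chi$ close to $1$. For $n\ge3$, this paper determines when the robustness extends from the state to the control signal. The control is required to stay close to the negative of a Lipschitz matched disturbance, after a transient that is uniform over bounded initial data. The mismatched perturbation is small in $C^k$ and the noise is small in $C^{k+1}$. Some tuning has this property if and only if $\chi\le\frac{(n-1)(k-1)}{(n-2)k}$, where the implicit Lyapunov function may be generated by any $C^1$ norm. The usual quadratic norms attain the threshold for $n\le13$, and they never give the property for $n\ge70$.

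**Key words.** High order sliding mode control; Time delay; Chattering; Implicit Lyapunov function; Mismatched perturbations.

## 1. Introduction

Sliding mode control rejects bounded matched disturbances exactly, and higher order sliding mode control (HOSMC) does so for any relative degree [5, 11]. Its main drawback is chattering [6]. For homogeneous HOSMC, the effect of noise and perturbations on the *state* is well understood [7]. An estimate of the state, however, says little about the *control signal*, since the feedback gain is unbounded near the origin.

Delayed sliding mode control [2] limits this gain by means of past measurements. It was extended to arbitrary order through the implicit Lyapunov function (ILF) method [11]; see [1] and reference 20 therein. Labbadi, Efimov and Fridman [1] proved that the resulting loop is input-to-state stable (ISS) with respect to noise and mismatched perturbations, provided that the exponent $\chi$ in the delayed term is sufficiently close to $1$. They also observed in simulations that the control follows the negative of the matched disturbance, with reduced chattering. That behavior is the reason for using the delay. This paper finds how far their robustness theorem can be extended to cover it.

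A heuristic example shows the difficulty. Consider
$$\dot x_1=x_2+\varepsilon\sin t,\qquad \dot x_2=x_3,\qquad \dot x_3=u .$$
The controller acts as a linear feedback with time constant $\max\{V,L\}$. Here $V$ is the current value of the ILF, and $L$ is proportional to the $\chi$th power of its recent maximum. We expect $V\approx|\varepsilon\sin t|^{1/2}$, and hence $L\approx\varepsilon^{\chi/2}$. Near a zero of the perturbation, $V$ ceases to vary slowly once it falls to the order $\varepsilon$. The delay protects the control from this event only if $L\gg\varepsilon$, that is, if $\chi<2$.

For every order $n\ge3$, the following results are proved.

1. ISS holds for every $\chi>1$, so the restriction in [1] is not needed for the state.
2. Robust identification of the disturbance under $C^k$-small perturbations (Definition 1) requires $\chi\le\frac{(n-1)(k-1)}{(n-2)k}$. Above this value, for every tuning, arbitrarily small sinusoids cause recurrent control bursts whose size does not tend to zero.
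3. The bound is attained, including equality, if the ILF is generated by a suitable norm. For $n\le13$ the norm can be quadratic and satisfy the linear matrix inequalities (LMIs) of [1].
4. A quadratic norm must pass a test on the angles of certain triangles. No quadratic norm passes for $n\ge70$. The third order gains printed in [1] also fail.

These results concern this family of delayed laws, not all causal controllers. The works closest to ours, [1, 7], estimate the state. I am not aware of an earlier threshold for the control signal.

Several tools are borrowed. An ILF generated by a general norm is a canonical homogeneous norm [10]. Choosing gains one after another is standard in HOSMC [5]. Coordinates that turn a stabilized chain into a positive system are used in nonovershooting control [12]. Result 4 is analogous to the nonexistence of common quadratic Lyapunov functions for consensus algorithms [9], although the matrices and the proof are different.

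### Notation

- $|\cdot|$ is the maximum norm, $e_i$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones. Gradients are rows.
- $r_i=n+1-i$, $G=\operatorname{diag}\{r_i\}$ and $D(\lambda)=\operatorname{diag}\{\lambda^{r_i}\}$.
- $[p]=\max_{i<n}|p_i|^{1/(n-i)}$ for $p\in\mathbb R^n$.
- $c$ and $C$ are positive constants that may change from line to line.

## 2. Problem Statement

Let $n\ge3$ and $\Delta>0$. Consider the system of [1],
$$\dot x=Ax+b(u+d)+\delta,\qquad y=x+w, \tag{2.1}$$
where $Ax=(x_2,\dots,x_n,0)^\top$, $b=e_n$, $|d(t)|\le\Delta$ and $\delta_n\equiv0$.

A *tuning* is a row $K$ together with a norm $N$ that is $C^1$ away from the origin. It is *admissible* if
$$\nabla N(z)Gz>0,\qquad \nabla N(z)\big((A+bK)z+bd\big)<0\qquad\text{for }N(z)=1,\ |d|\le\Delta. \tag{2.2}$$
It is *quadratic* if $N(z)=\sqrt{z^\top Pz}$. The tunings in [1] are quadratic and are obtained from LMIs equivalent to $P\succ0$, $\varrho_1>\varrho_2\Delta^2>0$ and
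$$\begin{gathered}P(A+bK)+(A+bK)^\top P+\varrho_1(PG+GP)+\varrho_2^{-1}Pbb^\top P\preceq0,\\ PG+GP\succeq I_n.\end{gathered} \tag{2.3}$$
Our negative results use (2.2) only for $d=0$, where it follows at once from (2.3). Admissibility makes $A+bK$ Hurwitz, so all entries of $K$ are negative.

The ILF is defined by $N(D(1/V(y))y)=1$ and $V(0)=0$. Given $\chi>1$ and $\eta>0$, the delayed law is
$$\begin{gathered}u(t)=U(y(t),L(t)),\qquad U(y,L)=KD\big(1/\max\{V(y),L\}\big)y,\\ L(t)=e^{1-\chi}\min\{M(t),M(t)^\chi\},\qquad M(t)=\sup_{t-\eta\le s\le t}V(y(s)).\end{gathered} \tag{2.4}$$
For a quadratic tuning this is exactly the law of [1]. At $(y,L)=0$ the control may take any value in $\{Kz:N(z)\le1\}$. Thus $u$ is always bounded. Solutions start from continuous functions $x_0$ on $[-\eta,0]$ and are locally absolutely continuous for $t\ge0$.

For differentiable noise, the output satisfies
$$\dot y=Ay+b(u+d)+p,\qquad p=\delta+\dot w-Aw. \tag{2.5}$$
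In particular, $\dot w_n$ cannot be distinguished from $d$, so some derivatives of the perturbations must be restricted. For an integer $k\ge1$, put
$$\|(w,\delta)\|_k=\max\Big\{\max_{0\le j\le k+1}\|w^{(j)}\|_\infty,\ \max_{0\le j\le k}\|\delta^{(j)}\|_\infty\Big\}.$$

**Definition 1.** The law (2.4) provides *$C^k$-robust identification* if for all $\Lambda,\nu>0$ there is $\varepsilon>0$ with the following property. For every $R>0$ there is $T$ such that
$$|u(t)+d(t)|\le\nu\quad\text{for almost all }t\ge T$$
along every solution with $\|x_0\|_\infty\le R$, $\|(w,\delta)\|_k\le\varepsilon$, and a $\Lambda$-Lipschitz disturbance $d$ bounded by $\Delta$.

As in the ISS property, the transient time is uniform over bounded initial data. The problem is to find the pairs $(\chi,k)$ for which some admissible tuning provides this property.

## 3. Preliminaries

Throughout this section the tuning is admissible.

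### 3.1. Properties of the ILF

By the first inequality in (2.2), $V$ is well defined, continuous, and $C^1$ away from the origin. Moreover,
$$V(D(\lambda)y)=\lambda V(y),\qquad cV(y)\le\max_i|y_i|^{1/r_i}\le CV(y).$$
The function $U$ is continuous for $(y,L)\ne0$, and $U(D(\lambda)y,\lambda L)=U(y,L)$. Hence, if $y$ solves (2.5) with $u=U(y,L)$, then the same equation holds for
$$Y(\tau)=D(1/\lambda)\,y(t_0+\lambda\tau),\qquad \tilde L=L/\lambda,\qquad \tilde p_i=p_i/\lambda^{n-i}, \tag{3.1}$$
where $L$, $p$ and $d$ are evaluated at $t_0+\lambda\tau$.

Let $y$ solve (2.5) with any input $u$. Where $V=V(y)>0$, put $z=D(1/V)y$. Differentiating $N(z)=1$ gives
$$\dot V=\frac{\nabla N(z)\big(Az+b(u+d)+VD(1/V)p\big)}{\nabla N(z)Gz}. \tag{3.2}$$
The $i$th entry of $VD(1/V)p$ is $p_i/V^{n-i}$. By (2.2) and compactness, there are $c_0,C_0>0$ such that
$$V>0,\quad V\ge C_0[p],\quad |u-Kz|+|p_n|\le c_0\quad\Longrightarrow\quad\dot V\le-c_0. \tag{3.3}$$

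**Lemma 2.** *Let $y$ solve (2.5) on $[t_1,t_2]$ with $|p_n|\le c_0$ and $u=U(y,L)$, where $L\ge0$ is any function. Let $H\ge\max\{L,C_0[p]\}$ be $(c_0/2)$-Lipschitz. Then $V(y(t))\le H(t)$ for $t_1+2V(y(t_1))/c_0\le t\le t_2$.*

*Proof.* Where $V>H$ we have $u=Kz$. By (3.3), $V-H$ decreases there at a rate of at least $c_0/2$. ∎

### 3.2. Robust stability

The next proof is the Razumikhin argument of [1, 13], with the constants chosen after $\chi$.

**Lemma 3.** *For all $\chi>1$ and $\eta>0$, the loop (2.1), (2.4) is ISS with respect to $(w,\delta)$, uniformly in $d$. More precisely, there are $\theta\in(0,1)$ and $C_1>0$ such that, with*
$$W(t)=\max_{t-\eta\le s\le t}V(x(s)),\qquad \rho=C_1\sup_t\max\{V(w(t)),[\delta(t)]\},$$
*we have $W\le\max\{\rho,W(0)\}$ and, for every integer $j\ge0$,*
$$W(t)\le\max\{\rho,\theta^jW(0)\}\qquad\text{for }t\ge j\eta+CW(0). \tag{3.4}$$
*If $w=\delta=0$, then $|x(t)|=O(e^{-e^{\varkappa t}})$ for every $0<\varkappa<\eta^{-1}\ln\chi$.*

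*Proof.* Choose $q>1$ with $\theta=e^{1-\chi}q^2<1$. By homogeneity and uniform continuity on compact sets, we can choose $C_1\ge C_0$ so that, for every positive $B\ge\rho$:

- $V(x)\le B$ implies $V(x+w)\le qB$;
- $V(x)=B$ implies $V(x+w)\ge B/q$ and $|U(x+w,0)-U(x,0)|\le c_0$.

Suppose that $V(x(t))\ge\max\{\rho,\theta W(t)\}$ and $x(t)\ne0$. Then
$$L(t)\le e^{1-\chi}qV(x(t))/\theta=V(x(t))/q\le V(y(t)).$$
So $u=U(y,0)$, and (3.3) applied to $x$ gives $\frac d{dt}V(x)\le-c_0$.

It follows that a bound $W(t_0)\le B$ with $B\ge\rho$ persists, and that it improves to $\max\{\rho,\theta B\}$ after the time $\eta+B/c_0$. Iteration gives (3.4), and hence ISS.

If $w=\delta=0$, Lemma 2 improves a bound $B_j$ on $W$ to $B_{j+1}=e^{1-\chi}\min\{B_j,B_j^\chi\}$ in the time $\eta+2B_j/c_0$. The sequence $B_j$ is summable, and $B_{j+1}/e=(B_j/e)^\chi$ once $B_j\le1$. This gives the stated rate. ∎

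### 3.3. The frozen system

Consider
$$\dot y=Ay+b\big(U(y,L)+d\big)+p, \tag{3.5}$$
where $L\ge0$, $p$ and $d$ are *constant*, with $p_n=0$, $(L,p)\ne0$ and $|d|\le\Delta$. We say that a tuning has *property (F)* if, for all such constants, every solution of (3.5) that is bounded on $\mathbb R$ is constant.

## 4. Design of the tuning

This section constructs admissible tunings with property (F). We use widely separated poles, and a norm that makes the feedback monotone in each coordinate near its zero set.

For $\Omega>1$, define $K=-(a_1,\dots,a_n)$ by
$$s^n+a_ns^{n-1}+\dots+a_1=\prod_{j=1}^n(s+\Omega^j),\qquad a_{n+1}=1.$$
Let $E_i^j$ be the $i$th elementary symmetric polynomial in $\Omega^{-1},\dots,\Omega^{-j}$. Then $a_{i+1}/a_1=E_i^n$. As $\Omega\to\infty$, we have $E_i^j\sim\Omega^{-i(i+1)/2}$ for $i\le j$, and therefore $\gamma_i:=a_i/a_{i+1}\sim\Omega^i$.

We work in the coordinates $\xi_i=a_iy_i/a_1$. This change commutes with $G$ and $D(\lambda)$. System (3.5) becomes
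$$\dot\xi_i=\gamma_i\xi_{i+1}+a_ip_i/a_1\quad(i<n),\qquad \dot\xi_n=-\gamma_n\big(f(\xi)-\alpha\big),$$
where $\alpha=d/a_1$, $f(\xi)=\mathbf 1^\top D(1/\Psi(\xi))\xi$ and $\Psi(\xi)=\max\{V(\xi),L\}$.

Put $T_j=G-e_j\mathbf 1^\top G$. For $0<\mu\le1$, call a $C^1$ norm *$\mu$-monotone* if $\mu|z|\le N(z)\le|z|/\mu$ for all $z$ and, on $N(z)=1$,
$$\nabla N(z)Gz\ge\mu,\qquad |\mathbf 1^\top z|\le\mu\ \Rightarrow\ \nabla N(z)T_jz\ge\mu\quad(j=1,\dots,n).$$

**Lemma 4.** *There is $\Omega_0(n,\mu)$ such that, for $\Omega\ge\Omega_0$, every $\mu$-monotone norm gives property (F) whenever $\Delta\le a_1\mu/2$.*

*Proof.* All constants in this proof depend only on $n$ and $\mu$.

Where $V<L$, we have $\partial_jf=L^{-r_j}$. Where $V>L$, implicit differentiation gives
$$\partial_jf=V^{-r_j}\,\frac{\nabla N(z)T_jz}{\nabla N(z)Gz},\qquad z=D(1/V)\xi.$$
On both branches, therefore,
$$|\partial_jf|\le C\Psi^{-r_j},\qquad |f|\le\mu\ \Rightarrow\ \partial_jf\ge c\Psi^{-r_j}. \tag{4.1}$$
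Along a segment in $\{\Psi>0\}$, the function $f$ is Lipschitz, and its derivative is almost everywhere that of an active branch.

*Step 1: normalization.* The first $n-1$ equations determine equilibrium values $\bar\xi_2,\dots,\bar\xi_n$. With these fixed, $f$ is continuous in $\xi_1$, because $(L,p)\ne0$. It tends to $\pm1/N(e_1)$ as $\xi_1\to\pm\infty$. Since $1/N(e_1)\ge\mu>|\alpha|$, there is an equilibrium $\bar\xi$, and $\bar\Psi:=\Psi(\bar\xi)>0$.

Let $\xi=\bar\xi+v$ be a solution bounded on $\mathbb R$, and suppose that $m=\sup_t|v(t)|>0$. By (3.1), we may assume $\max\{\bar\Psi,\sup_tV(\xi(t))\}=1$. Then
$$|\bar\xi|\le C\bar\Psi,\qquad m\le C,\qquad m+\bar\Psi\ge c. \tag{4.2}$$

*Step 2: a sign condition.* We show that there is $\kappa\in(0,1]$ such that, for $0<\sigma\le1$ and $\nu=\kappa\sigma^{n+1}$,
$$|v|\le m,\quad\max_jv_j\ge\sigma m,\quad\min_jv_j\ge-\nu m\quad\Longrightarrow\quad f(\bar\xi+v)-\alpha\ge\nu m. \tag{4.3}$$

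First, $\Psi(\xi)\ge c\bar\Psi$ whenever $\xi\ge\bar\xi$ componentwise. This is clear if $\bar\Psi=L$. Otherwise $\bar z=D(1/\bar\Psi)\bar\xi$ satisfies $|\bar z|\ge\mu$ and $|\mathbf 1^\top\bar z|\le\mu/2$. Some entry $\bar z_j$ is then at least $\mu/(2n)$, so $\xi_j\ge c\bar\Psi^{r_j}$, which proves the assertion.

Let $\xi^*=\bar\xi+v^+$, where $v^+$ is the positive part of $v$. On the segment from $\bar\xi$ to $\xi^*$ we have $0<\Psi\le C$. By (4.1), $f(\xi^*)\ge\min\{\mu,\alpha+c\sigma m\}$. Since $m\le C$ and $\alpha\le\mu/2$, this gives
$$f(\xi^*)-\alpha\ge c\sigma m.$$

Next, $\bar\Psi\le C\Psi(\xi^*)$ and $\sigma m\le|\xi^*|+|\bar\xi|\le C\Psi(\xi^*)$. By (4.2), $\Psi(\xi^*)\ge c\sigma$. So either $L\ge c\sigma$, or $|\xi_j^*|\ge c\sigma^{r_j}$ for some $j$. In both cases $\Psi\ge c\sigma$ on a ball of radius $c\sigma^n$ about $\xi^*$, and $f$ is $C\sigma^{-n}$-Lipschitz on this ball.

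The point $\bar\xi+v$ is within $\nu m$ of $\xi^*$. For small $\kappa$ it lies in the ball, and
$$f(\bar\xi+v)-\alpha\ge(c-C\kappa)\sigma m\ge\nu m.$$
This proves (4.3).

*Step 3: propagation along the chain.* Put $v_{n+1}=\alpha-f(\xi)$, and divide $v_1,\dots,v_{n+1}$ by $m$. Then $\dot v_i=\gamma_iv_{i+1}$ and $|v_i|\le1$ for $i\le n$.

Define $\sigma_n=1/2$ and $\sigma_{j-1}=\kappa\sigma_j^{n+1}/2$. Let $l\le n$ be the least index with $m_l:=\sup|v_l|\ge2\sigma_l$. Put $\sigma=\sigma_l$ and $\nu=\kappa\sigma^{n+1}$. Then $|v_j|\le\nu$ for $j<l$. Since $f$ is odd, a change of all signs lets us assume $\sup v_l=m_l$.

The number $\nu$ takes one of $n$ values, which depend only on $n$ and $\mu$. Choose $\Omega_0$ so that $\gamma_{j+1}/\gamma_j\ge32/\nu^2$ for all these values and all $j<n$. Put $h_j=8/(\nu\gamma_j)$ for $j\le n$, and $h_{n+1}=0$. Then $\gamma_jh_{j+1}\le\nu/4$ and $h_{j+1}\le h_j/2$.

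We prove the following for $j=n+1,n,\dots,l+1$.

> $(\mathrm P_j)$ If $v_l\ge\sigma$ and $v_i\ge-\nu$ for $l<i<j$ throughout $[t-h_j,t]$, then $v_j(t)\le-\nu/2$.

Statement $(\mathrm P_{n+1})$ follows from (4.3). Assume $(\mathrm P_{j+1})$ and the hypothesis of $(\mathrm P_j)$, and suppose that $v_j(t)>-\nu/2$. Let $[s,t]\subset[t-h_j,t]$ be the longest interval ending at $t$ on which $v_j\ge-\nu$. During its first $h_{j+1}$ time units, $v_j$ grows by at most $\nu/4$. Afterwards $\dot v_j\le-\gamma_j\nu/2$, by $(\mathrm P_{j+1})$.

If $v_j(s)=-\nu$, this gives $v_j(t)\le-3\nu/4$. Otherwise $s=t-h_j$, and
$$v_j(t)\le1-\gamma_j\nu(h_j-h_{j+1})/2\le-1.$$
Both cases are contradictory, so $(\mathrm P_j)$ holds.

If $l=n$, then $\dot v_n\le-\gamma_n\nu/2$ whenever $v_n\ge\sigma$. So $v_n$ is unbounded backward in time, which is impossible.

If $l<n$, put $h=h_{l+1}$ and choose $t$ with $v_l(t)>m_l-\min\{\sigma/2,\gamma_lh\nu/2\}$. Since $2\gamma_lh\le\sigma/2$, we have $v_l\ge\sigma$ on $[t-2h,t]$. By $(\mathrm P_{l+1})$, $\dot v_l\le-\gamma_l\nu/2$ on $[t-h,t]$. Hence $v_l(t-h)>m_l$, which is again impossible. Therefore $m=0$. ∎

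**Theorem 5.** *For every $n\ge3$ and $\Delta>0$, there is an admissible tuning with property (F). For $n\le13$, it can be chosen quadratic and satisfying (2.3).*

*Proof.* Let $\bar A$ be the matrix $A+bK$ in the coordinates $\xi$. The system $\dot z=\bar Az$ reads
$$\dot z_i=\gamma_iz_{i+1}\quad(i<n),\qquad \dot z_n=-\gamma_n\mathbf 1^\top z.$$
It suffices to find $\mu$, $\Omega\ge\Omega_0(n,\mu)$ and a $\mu$-monotone norm such that
$$\nabla N(z)\bar Az<0\qquad(z\ne0). \tag{4.4}$$
Indeed, (2.2) and (F) then hold for some bound $\Delta_0>0$. Replacing $N$ by $N/s$ amounts to multiplying $y,u,d,p$ by $s$, so both properties then hold for the bound $s\Delta_0$.

*Arbitrary order.* We use an elementary fact from convex analysis. If norms $N_m$ converge locally uniformly to a norm $N$ and $z_m\to z$, then subgradients of $N_m$ at $z_m$ are bounded, and their limit points belong to $\partial N(z)$. Consequently, strict subgradient inequalities on a compact set persist for nearby norms and nearby points.

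Consider
$$N_0(z)=\sum_i|z_i|+\Big|\sum_iz_i\Big|.$$
Its subgradients are the rows $g$ with $g_i=s_i+s_0$, where $s_i\in\operatorname{Sign}z_i$, $s_0\in\operatorname{Sign}\mathbf 1^\top z$ and $\operatorname{Sign}0=[-1,1]$. Thus
$$gGz=\sum_ir_i|z_i|+s_0\sum_ir_iz_i,\qquad gT_jz=\sum_ir_i|z_i|-s_j\sum_ir_iz_i.$$
Both expressions are positive if $z$ has entries of both signs, and in particular if $z\ne0$ and $\mathbf 1^\top z=0$. The first is also positive for all other $z\ne0$. Hence there are $\mu>0$ and a neighborhood $\mathcal N$ of $N_0$ in which every $C^1$ norm is $\mu$-monotone. Neither depends on $\Omega$.

Define linear forms by $F_0=0$, $F_1=z_1$ and $F_{j+1}=F_j+\Omega^{-j}\dot F_j$ for $1\le j\le n$, with derivatives taken along $\dot z=\bar Az$. By the Cayley–Hamilton theorem, $F_{n+1}=0$. For $j\le n$,
$$F_j=\sum_{i\le j}\frac{E_{i-1}^{j-1}}{E_{i-1}^n}\,z_i\ \longrightarrow\ z_1+\dots+z_j\qquad(\Omega\to\infty).$$
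Put $\zeta_j=F_j-F_{j-1}$ for $1\le j\le n+1$. The norm $\|\zeta(z)\|_1$ tends to $N_0$. Fix $\Omega\ge\Omega_0$ for which it lies in the interior of $\mathcal N$. We have
$$\dot\zeta_j=\Omega^j\zeta_{j+1}-\Omega^{j-1}\zeta_j,$$
where the first term is absent for $j=n+1$ and the second is absent for $j=1$. The matrix of this system has nonnegative off-diagonal entries and zero column sums. So $\|\zeta\|_1$ does not increase, that is, $g\bar Az\le0$ for all its subgradients $g$ at $z$.

Take $Q\succ0$ with $Q\bar A+\bar A^\top Q\prec0$, and set
$$N(z)=\|\zeta(z)\|_q+\epsilon\sqrt{z^\top Qz}.$$
For $q=1$ and small $\epsilon>0$, this norm lies in the interior of $\mathcal N$, and all its subgradients satisfy (4.4). Both facts persist for $q>1$ close to $1$. Then $N$ is $C^1$ away from the origin, as required.

*Orders $n\le13$.* Put $S_i=z_1+\dots+z_i$ and
$$N(z)^2=\sum_{i\le n-2}S_i^2+8S_{n-1}^2+\epsilon S_n^2.$$
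Summation by parts gives $S_i(Gz)=r_iS_i+\sum_{l<i}S_l$. If $S_n=0$, it follows that
$$S_i(T_jz)=\begin{cases}r_iS_i+\sum_{l<i}S_l,&i<j,\\[2pt] (r_i-1)S_i-\sum_{i<l<n}S_l,&j\le i<n.\end{cases}$$
So on $S_n=0$, the expression $2N\nabla N\,T_jz$ is the sum of a quadratic form in $(S_i)_{i<j}$ and one in $(S_i)_{j\le i<n}$. Their matrices are principal submatrices of, respectively,
$$Q^+=\begin{pmatrix}\Gamma+\mathbf 1\mathbf 1^\top&8\cdot\mathbf 1\\ 8\cdot\mathbf 1^\top&32\end{pmatrix},\qquad Q^-=\begin{pmatrix}\Gamma&0\\0&17\end{pmatrix}-\mathbf 1\mathbf 1^\top,$$
where $\Gamma=\operatorname{diag}\{2n-1,2n-3,\dots,5\}$. For $n\le13$,
$$\Sigma:=\mathbf 1^\top\Gamma^{-1}\mathbf 1\le\tfrac15+\tfrac17+\dots+\tfrac1{25}<0.932<\tfrac{16}{17}.$$
Hence $\Sigma+1/17<1$, which gives $Q^-\succ0$. The Schur complement in $Q^+$ is $32-64\Sigma/(1+\Sigma)>0$, so $Q^+\succ0$.

For arbitrary $z$, the form $2N\nabla N\,Gz$ equals the form of $Q^+$ in $(S_i)_{i<n}$ plus $2\epsilon S_n\sum_{i\le n}S_i$. It is positive definite for small $\epsilon>0$. Thus $N$ is $\mu$-monotone for some $\mu$ independent of $\Omega$.

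Along $\dot z=\bar Az$, we have $\dot S_j=\sum_{i\le j}\gamma_i(S_{i+1}-S_i)$, with $S_{n+1}=0$. In the variables $\sqrt{\gamma_j}\,S_j$, the matrix of the form $N\dot N$ tends to $-\operatorname{diag}\{1,\dots,1,8,\epsilon\}$ as $\Omega\to\infty$. So (4.4) holds for large $\Omega$.

It remains to arrange (2.3) in the original coordinates. Its first inequality holds for small $\varrho_1$ and large $\varrho_2$. It is preserved by $(P,\varrho_2)\mapsto(P,\varrho_2)/s^2$, which gives $\varrho_1>\varrho_2\Delta^2$ for large $s$. Finally, apply
$$(K,P,\varrho_1,\varrho_2)\mapsto\big(KD(\lambda),\,D(\lambda)PD(\lambda),\,\lambda\varrho_1,\,\lambda\varrho_2\big).$$
This preserves (2.2) and the two inequalities just obtained. It replaces $U(y,L)$ by $U(y,L/\lambda)$, so it also preserves (F). For large $\lambda$ it gives $PG+GP\succeq I_n$. ∎

## 5. Main result

**Theorem 6.** *Let $n\ge3$, $\Delta>0$, $\eta>0$, $\chi>1$ and $k\ge1$. Put*
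$$\chi_{n,k}=\frac{(n-1)(k-1)}{(n-2)k}.$$

*(a) If $\chi>\chi_{n,k}$, then no admissible tuning provides $C^k$-robust identification.*

*(b) There is an admissible tuning, depending only on $n$ and $\Delta$, that provides $C^k$-robust identification whenever $\chi\le\chi_{n,k}$. For $n\le13$, it can be chosen quadratic and satisfying (2.3).*

*(c) If $n\ge70$, then no admissible quadratic tuning provides $C^k$-robust identification, whatever $\chi$, $\eta$ and $k$ are.*

In particular, some $\chi>1$ works if and only if $k\ge n$, and some $k$ works if and only if $\chi<\frac{n-1}{n-2}$. By Lemma 3, the tuning in (b) retains ISS and hyperexponential convergence. The three parts are proved in turn.

### 5.1. Bursts above the threshold

For $0<\lambda<1$, put
$$\omega=\max\{1,\lambda^{\,n-2-(n-1)/\chi}\},\qquad \beta=\lambda^{n-2}/\omega.$$
Take $d=0$ and either
$$\delta=\beta\sin(\omega t)e_1,\ \ w=0,\qquad\text{or}\qquad\delta=0,\ \ w=-\frac\beta\omega\cos(\omega t)e_1. \tag{5.1}$$

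**Theorem 7.** *For every admissible tuning, $\chi>1$ and $\eta>0$, there are $c_*,\ell,\lambda_0>0$ with the following property. Let $\lambda<\lambda_0$, and take any solution under (5.1). Then, for all sufficiently large integers $j$,*
$$\operatorname*{ess\,sup}_{I_j}u-\operatorname*{ess\,inf}_{I_j}u\ge c_*,\qquad I_j=\Big[\frac{j\pi}\omega-\ell\lambda,\ \frac{j\pi}\omega+\ell\lambda\Big].$$

*Proof.* In both cases of (5.1), $y$ solves the noise-free loop with the mismatched perturbation $p=\beta\sin(\omega t)e_1$. By Lemma 3, eventually $V(y)\le C_1\beta^{1/(n-1)}$. Since $\beta\le\lambda^{(n-1)/\chi}$, eventually $L\le C_2\lambda$, where $C_2=C_1^\chi$. Note also that $\omega\lambda\to0$ as $\lambda\to0$.

Suppose that the theorem is false. Then for every integer $m\geq1$ there are $\lambda<1/m$, a solution, and arbitrarily large $j$ such that $u$ has essential oscillation less than $1/m$ on $|t-j\pi/\omega|\le m\lambda$. Apply (3.1) with $t_0=j\pi/\omega$, and call the rescaled solution $Y^m$. Then
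$$\tilde L\le C_2,\qquad \tilde p(\tau)=(-1)^j\,\frac{\sin(\omega\lambda\tau)}{\omega\lambda}\,e_1,\qquad[\tilde p(\tau)]\le|\tau|^{1/(n-1)}.$$

Let $H(\tau)=C_0(\tau_0+|\tau|)^{1/(n-1)}$. Since $n\ge3$, a large fixed $\tau_0$ makes $H$ at least $C_2$ and $(c_0/2)$-Lipschitz. By Lemma 2, we can take $j$ so large that $V(Y^m)\le H$ on $[-m,m]$.

The functions $Y^m$ are now uniformly bounded and equi-Lipschitz on compact intervals. Pass to a subsequence along which $(-1)^j=s$ is fixed, $Y^m\to Y$ locally uniformly, and the controls converge in $L^\infty_{\rm loc}$ to a constant $\bar u$. On $\mathbb R$,
$$Y_1'=Y_2+s\tau,\qquad Y_i'=Y_{i+1}\ \ (1<i<n),\qquad Y_n'=\bar u,\qquad V(Y)\le H.$$
So $Y_1$ is a polynomial of growth $O(|\tau|^{n/(n-1)})$. As $n/(n-1)<2$, it is affine. Therefore $Y_2=-s\tau+\text{const}$, the components $Y_3,\dots,Y_n$ are constant, and $\bar u=0$.

It follows that $D(\tau^{-1/(n-1)})Y(\tau)\to-se_2$ as $\tau\to+\infty$. Hence
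$$V(Y(\tau))\to\infty,\qquad U(Y(\tau),0)\to-sK_2/N(e_2)\ne0.$$
Choose a unit interval on which $V(Y)>C_2$ and $U(Y,0)\ne0$. For large $m$, the control on this interval equals $U(Y^m,0)$, which converges to $U(Y,0)$. This contradicts $\bar u=0$. ∎

*Proof of Theorem 6(a).* For the signals (5.1),
$$\|(w,\delta)\|_k=\beta\omega^k=\max\{\lambda^{n-2},\ \lambda^{k(n-2)-(k-1)(n-1)/\chi}\}.$$
If $\chi>\chi_{n,k}$, this tends to zero with $\lambda$. By Theorem 7, the essential upper limit of $|u+d|$ as $t\to\infty$ remains at least $c_*/2$. ∎

For $\chi\ge\frac{n-1}{n-2}$ we have $\omega=1$, so the bursts are caused by $\delta_1=\beta\sin t$ with arbitrarily small $\beta$. As $\beta$ decreases, the control makes a swing of at least $c_*$ in ever shorter intervals.

### 5.2. Identification up to the threshold

Part (b) follows from Theorem 5 and the next result.

**Theorem 8.** *An admissible tuning with property (F) provides $C^k$-robust identification whenever $1<\chi\le\chi_{n,k}$.*

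*Proof.* Suppose that Definition 1 fails for some $\Lambda$ and $\nu$. By (3.4), there is a sequence of solutions with $\|(w,\delta)\|_k\le\varepsilon\to0$ such that, after a shift of time,
$$|u(0)+d(0)|>\nu,\qquad \sup_{t\ge-2-\eta}V(y(t))=o(1),$$
and the equations hold for $t\ge-2-\eta$. Here $o(1)$ denotes a bound that tends to zero along the sequence, uniformly in time.

We may also require $y(0)\ne0$. Indeed, $\dot y_n=0$ almost everywhere on $\{y=0\}$, so that $|u+d|=|p_n|\le\varepsilon$ there. By (2.5), $p$ and its first $k$ derivatives are bounded by $3\varepsilon$.

*Step 1: the perturbation is slow on the scale $L$.* Fix $|t|\le1$ and $i<n$. Put $s=n-i$ and $h=\max_{[t-\eta,t]}|p_i|^{1/s}=o(1)$. On an interval of length $\eta$, the interpolation inequality [8] states that
$$\|\dot g\|_\infty\le C(k,\eta)\big(\|g\|_\infty+\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}\big).$$
The assumption on $\chi$ gives $\chi\frac{s-1}s\le\chi\frac{n-2}{n-1}\le1-\frac1k$. Therefore
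$$\max_{[t-\eta,t]}|\dot p_i|\le C\varepsilon^{1/k}h^{s(1-1/k)}\le o(1)\,h^{\chi(s-1)}, \tag{5.2}$$
with the convention $0^0=1$.

If $h>0$, then $p_i$ changes by $o(1)h^s$ over a time $h$. So the window contains an interval of length $h$ on which $p_i$ keeps its sign and $|p_i|\ge h^s/2$. Integrating $p_i=\dot y_i-y_{i+1}$ over this interval gives
$$h^{s+1}\le C\big(M(t)^{s+1}+hM(t)^s\big).$$
Hence $h\le CM(t)$. Since $M\le1$, we have $L=e^{1-\chi}M^\chi$, and we obtain
$$\max_{[t-\eta,t]}[p]\le CM(t),\qquad |\dot p_i(t)|\le o(1)\,L(t)^{n-i-1}\quad(i<n). \tag{5.3}$$

*Step 2: a slowly varying bound on $V$.* Let $M(t)>0$, and consider the compact set of points where $V(y)$ attains its maximum over $[t-\eta,t]$. By (5.3) and continuity, $[p]\le2CV(y)$ on a neighborhood of this set. By (3.2), $|\dot V|\le C'$ on that neighborhood, where $C'$ is independent of $t$ and of the solution.

For $t'$ close to $t$, the maximum points over $[t'-\eta,t']$ are close to this set. Shifting a maximum point from either window to the other gives $|M(t')-M(t)|\le C'|t'-t|$. As $M$ is continuous, it is $C'$-Lipschitz on $[-1,1]$. Since $\chi>1$ and $M=o(1)$, the function $L$ is $o(1)$-Lipschitz.

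Put $H=\max\{L,C_0[p]\}$. Where $C_0|p_i|^{1/s}>L$, (5.3) gives
$$\Big|\frac d{dt}|p_i|^{1/s}\Big|\le|\dot p_i|\,|p_i|^{-(s-1)/s}=o(1).$$
So $H$ is also $o(1)$-Lipschitz. By Lemma 2, $V(y)\le H$ on $[-1/2,1/2]$.

*Step 3: passage to the frozen system.* Put $\lambda=H(0)$. Then $\lambda\ge V(y(0))>0$ and $\lambda\to0$. Apply (3.1) with $t_0=0$.

On every bounded interval of $\tau$, we have $H/\lambda\to1$. The derivatives of $\tilde L$, of $\tilde p_i$ for $i<n$, and of $d(\lambda\tau)$ tend to zero there, by Step 2, by (5.3), and by the Lipschitz bound on $d$. Also $\tilde p_n\to0$. Along a subsequence, these functions converge locally uniformly to constants $\bar L,\bar p,\bar d$ with
$$\bar p_n=0,\qquad\max\{\bar L,C_0[\bar p]\}=1.$$
The rescaled solutions converge locally uniformly to a function $Y$ with $V(Y)\le1$ on $\mathbb R$.

The limit satisfies the first $n-1$ equations of (3.5). If $\bar L=0$, then $\bar p\ne0$, and these equations show that the zeros of $Y$ are isolated. In either case $(Y,\bar L)\ne0$ almost everywhere, and dominated convergence gives the last equation.

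By (F), $Y$ is a constant $\bar y$. Then $(\bar y,\bar L)\ne0$ and $U(\bar y,\bar L)+\bar d=0$. Since $U$ is continuous at this point, $u(0)+d(0)\to0$ along the subsequence. This is a contradiction. ∎

### 5.3. An obstruction for quadratic norms

**Theorem 9.** *Let $P\succ0$, $PG+GP\succ0$, and $K=-(a_1,\dots,a_n)$ with all $a_j>0$. Put $v_j=e_j/a_j$. Suppose that (2.4) provides $C^k$-robust identification for some $\chi>1$, $\eta>0$ and $k$. Then, for all distinct $i,j,l$, the angle $\varphi$ at $v_j$ in the triangle $v_iv_jv_l$, measured in the inner product defined by $P$, satisfies*
$$\sin\varphi\ge\frac{|r_i-r_l|}{r_i+r_l}. \tag{5.4}$$

*Proof.* Let $z^\top Pz=1$ and $Kz=0$. Then $z$ is an equilibrium of
$$Y'=AY+bU(Y,0)-Az,$$
and this vector field is smooth near $z$.

Suppose that the linearization has an eigenvalue with positive real part. By the unstable manifold theorem [3], there is a nonconstant solution on $(-\infty,0]$ that tends to $z$ at $-\infty$ and satisfies $1/2\le V(Y)\le2$. If $U(Y,0)$ vanished identically, $Y$ would be a polynomial bounded on a half-line, and hence constant. After a shift of time, we may therefore assume $u_*:=U(Y(0),0)\ne0$.

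Take any $T>0$ and any $\lambda>0$ with $(2\lambda)^\chi<\lambda/2$. Put
$$x(t)=D(\lambda)Y\big((t-T)/\lambda\big),\qquad-\eta\le t\le T.$$
Along this function, $L\le(2\lambda)^\chi<V$. So it solves the delayed loop with $d=w=0$ and the constant perturbation $\delta=-AD(\lambda)z$, which has $\delta_n=0$. It can be continued beyond $T$ [4]. Its control is continuous on $[0,T]$, and $u(T)=u_*$.

The perturbation tends to zero with $\lambda$, the initial functions are bounded, and $T$ is arbitrary. This contradicts Definition 1.

Consequently, the characteristic polynomial $s^n-\sum_j\partial_jU(z,0)s^{j-1}$ has all its roots in the closed left half-plane. Its coefficients are then nonnegative. With $a=(a_1,\dots,a_n)^\top$, implicit differentiation gives
$$-\partial_jU(z,0)=a_j-\frac{a^\top Gz}{z^\top PGz}\,(Pz)_j.$$
It follows that
$$z^\top P\big(Gz-(a^\top Gz)v_j\big)\ge0\qquad\text{for all }z\in\ker K\text{ and all }j. \tag{5.5}$$

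Put $g=v_i-v_j$ and $h=v_l-v_j$, and take $z=sg+th\in\ker K$. Direct calculation gives $Gz-(a^\top Gz)v_j=r_isg+r_lth$. Thus (5.5) becomes
$$r_i\,g^\top Pg\,s^2+(r_i+r_l)\,g^\top Ph\,st+r_l\,h^\top Ph\,t^2\ge0\qquad\text{for all }s,t\in\mathbb R.$$
The discriminant condition is $\cos^2\varphi\le4r_ir_l/(r_i+r_l)^2$, which is (5.4). ∎

*Proof of Theorem 6(c).* If $n\ge70$, the weights include $1$, $8$ and $70$. By (5.4), the angles of the corresponding triangle would add up to at least
$$\arcsin\tfrac79+\arcsin\tfrac{31}{39}+\arcsin\tfrac{69}{71}>51.05^\circ+52.64^\circ+76.36^\circ>180^\circ.$$
This is impossible. ∎

The two obstructions differ in strength. Theorem 7 gives recurrent bursts on every solution. A violation of (5.4) gives a burst of fixed size at an arbitrarily late time, for suitable initial data and an arbitrarily small constant perturbation.

## 6. Example

The simulation in [1] uses $n=3$ and $\chi=1.1$. Since $\chi_{3,2}=1$ and $\chi_{3,3}=4/3$, this exponent allows $C^k$-robust identification exactly for $k\ge3$, with a suitable solution of the LMIs.

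The matrices printed in [1] are $K=-(310.4,\ 91.7333,\ 12)$ and
$$P=\begin{pmatrix}60.2035&14.0373&1.1637\\14.0373&3.4227&0.3023\\1.1637&0.3023&0.0302\end{pmatrix}.$$
The leading principal minors of $P$ and of $PG+GP$ are positive, so Theorem 9 applies. The squared lengths of the sides $v_1v_2$, $v_1v_3$ and $v_2v_3$ are approximately
$$0.456\cdot10^{-4},\qquad2.097\cdot10^{-4},\qquad0.672\cdot10^{-4}.$$
The angle at $v_1$ has sine approximately $0.274$, whereas (5.4) requires at least $1/3$. With these printed gains, the law does not provide $C^k$-robust identification for any $\chi$, $\eta$ or $k$. This does not contradict the ISS theorem of [1], which bounds only the state.

## 7. Conclusions

The exponent of delayed HOSMC is not restricted by input-to-state stability, but it is restricted by robustness of the control signal. For $n\ge3$, the exact limit under $C^k$-small perturbations is $\chi_{n,k}$, and it is attained at every order by a suitable norm. Quadratic norms attain it for $n\le13$ and fail for $n\ge70$; the orders in between remain open. The construction uses widely separated poles, and the proof gives no explicit bound on $|u+d|$ in terms of the perturbation size. Finding such a bound with moderate gains is a natural next step.
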